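# The Minimax Regret of Learning to Select-Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

An online platform repeatedly selects $K$ of its $N$ items and orders them for a user with a $d$-dimensional context. When each item follows its own generalized linear model, Wang et al. (2024) bound the regret over $T$ rounds by order $\kappa^{-1}d\sqrt{NKT}\log T$, where $\kappa$ is the least slope of the link function. We show that, beyond a polynomial horizon, the minimax regret is

$$\Theta\Big(\sigma\sqrt{dNKT\,\min\{d,\ \log(eN/K)\}}\Big),$$

where $\sigma^2$ bounds the variance of a response. The upper and lower bounds agree up to absolute constants for all $d$, $N$ and $K$. The leading term contains neither $\log T$ nor $1/\kappa$, and our algorithm needs no eigenvalue condition on the contexts. For additive rewards, it chooses each list by one bipartite matching.

## 1 Introduction

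Streaming services and online retailers must decide which items to show each visitor, and in what order. They observe responses only to the items they show, so learning user preferences costs some user satisfaction. This paper determines that cost in the select-rank model of Wang et al. (2024), where every item has its own embedding and position effect.

Their upper confidence algorithm has a regret bound with leading term

$$\frac{5\bar\sigma M_1}{\kappa}\,\bar c\,d\sqrt{NKT}\,\log\frac{T}{d\delta}.$$

Here $\bar\sigma$ is a sub-Gaussian constant, $M_1$ and $\kappa$ bound the slope of the link from above and below, $\bar c$ is a Lipschitz constant of the reward, and $\delta$ is the failure probability. The bound requires well-conditioned contexts and comes with no matching lower bound. Our contributions are the following.

- We give an algorithm with leading regret $O(\bar c\sigma\sqrt{dNKT\min\{d,\log(eN/K)\}})$ for any bounded i.i.d. contexts, where $\sigma\le\bar\sigma$. This removes $M_1/\kappa$ and $\log T$. When $d>\log(eN/K)$, it saves a further factor $\sqrt{d/\log(eN/K)}$.
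- We prove a matching lower bound for every bounded exponential family of responses. In particular, the factor $\log(eN/K)$ is necessary, and $d\sqrt{NKT}$ is the correct order only when $\log(eN/K)=\Omega(d)$.
- We give a self-bounding version of the elliptical potential argument, which avoids its usual logarithm under i.i.d. contexts.

### 1.1 Related Works

Select-rank is a contextual combinatorial semi-bandit with $D=N(d+1)$ parameters. Takemura et al. (2021) and Liu et al. (2024) obtain leading regret $\tilde O(D\sqrt{KT})$ for linear and logistic responses, respectively. Qin and Zhang (2026) allow general function classes, and their bound for ordered lists becomes $\tilde O(NK\sqrt{dT})$ here.

For $K=1$, regret $\tilde O(\sqrt{dNT})$ is known from finite-armed contextual bandits (Auer, 2002; Li et al., 2017). For logistic responses, Jun et al. (2021) remove $1/\kappa$ from the leading term under an eigenvalue condition, while Bae and Lee (2026) remove that condition but retain $1/\kappa$. For linear responses and i.i.d. contexts, Yu and Oh (2026) obtain $O(\sqrt{DT\log(NT)\log D\log\log T})$. All these bounds have logarithms of $T$ in the leading term. Such a factor can be unavoidable for non-i.i.d. action sets (Li et al., 2019), and it was recently removed for fixed action sets (arXiv:2612.23457). The lower bounds of Li et al. (2019) and He et al. (2022) concern a shared parameter and freely chosen arm features, whereas all our items see the same context. To our knowledge, the exact order is new even for $K=1$.

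Several of our ingredients are borrowed.

- Keeping the design independent of the responses goes back to Auer (2002).
- The squared-width bonus, and the induction that bounds widths by gaps, follow Xu and Zeevi (2020) and Simchi-Levi and Xu (2022). Squared widths also appear in arXiv:2612.09742.
- Local variance weights follow Faury et al. (2020).
- The pilot sample with a Newton correction is adapted from Bae and Lee (2026).
- Our lower bound uses a mixture inequality in the style of Kakade and Ng (2004), and the random halving argument of discrepancy theory.

## 2 Problem Setup

Let $N\ge2$, $1\le K\le N$ and $p=d+1$. In round $t$, a context $X_t\in\mathbb R^d$ is drawn from an unknown distribution $P$, independently of the past, with $\|X_t\|\le\sqrt3/2$. All contexts below lie in the support of $P$. The platform displays a *list*, which is an injection $a_t:[K]\to[N]$, and observes a response for each displayed item. The feature at position $k$ is $z(x,k)=(k/K-1/2,\ x)$, so $\|z(x,k)\|\le1$.

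We write $Ph=\int h\,dP$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.1 User Satisfaction Model

Let $\nu$ be a known nondegenerate probability measure on $[0,1]$, and let $A(u)=\log\int e^{uy}\nu(dy)$. Item $j$ has an unknown parameter $\theta_j=(\alpha_j,\beta_j)\in\mathbb R^p$. Given the past, the context $x$ and the list, the response to item $j$ at position $k$ has law $e^{uy-A(u)}\nu(dy)$, where $u=\theta_j^\top z(x,k)$. Its mean is $\mu_j(x,k)=A'(u)$ and its variance is $A''(u)$. Responses within a round may be dependent.

Since responses lie in $[0,1]$, we have $|A'''|\le A''$, and therefore

$$0<A''(u)\le 1/4,\qquad A''(u)\le e^{|u-u'|}A''(u').\tag{1}$$

**Assumption 2.1.** For known $S,\kappa,\sigma>0$, we have $\|\theta_j\|\le S$ for all $j$, $A''\ge\kappa$ on $[-S,S]$, and $A''(\theta_j^\top z(x,k))\le\sigma^2$ for all $j,k,x$.

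### 2.2 Reward and Outcome Structure

The reward of a list is $r(x,a)=F_a\big(\mu_{a(1)}(x,1),\dots,\mu_{a(K)}(x,K)\big)$. With $r^*(x)=\max_a r(x,a)$, the regret is

$$R_T=\sum_{t=1}^T\big(r^*(X_t)-r(X_t,a_t)\big).$$

**Assumption 2.2.** Each $F_a:[0,1]^K\to[0,\bar cK]$ is known, nondecreasing, and $\bar c$-Lipschitz in every coordinate.

**Remark 2.3.** After rescaling responses and parameters, this contains the model of Wang et al. (2024). Their rewards $H(\sum_k g_k(\mu_k))$ satisfy Assumption 2.2 after subtracting a constant. Their curvature condition gives $A''\ge\kappa$ on $[-\|\theta_j\|,\|\theta_j\|]$. One can therefore take $[-S,S]$ to be the largest symmetric interval on which $A''\ge\kappa$, and $0\le A'\le1$ forces $S\le1/(2\kappa)$. We do not use their context variation assumption.

## 3 Tapered Confidence Ranking: An Adaptive Learning-to-Rank Algorithm

The algorithm works in epochs of doubling length. Early rounds of an epoch receive smaller statistical weights and smaller exploration bonuses. For $\delta\in(0,1/2]$, set

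$$\Gamma=\min\Big\{p,\log\frac{eN}K\Big\}+\log\frac1\delta,\quad L=3\log\frac{2N(1+S)T}{\delta},\quad \varepsilon=\frac1{8\sqrt{pL}},\quad \rho=\frac{2\sqrt{pL}}\kappa .$$

In an epoch of length $n$, we number the rounds $t=1,\dots,n$ and put

$$\omega_t=(t/n)^{1/4},\qquad \gamma=\sigma\sqrt{nK\Gamma/(Np)}.$$

Each item keeps a *pilot sample*, initially empty, with Gram matrix $G_j=S^{-2}I+\sum zz^\top$. A context $x$ is *covered* if $\|z(x,k)\|_{G_j^{-1}}\le\varepsilon/\rho$ for all $j,k$. The score $f_t$ and the squared width $w_t$ are defined in Section 3.1. Ties and unspecified choices follow a fixed rule.

**Algorithm 1 (TCR).** For epochs $m=0,1,\dots$ of length $n=2^m$:

1. Freeze the set $\mathcal X$ of covered contexts and the matrices $U_j=G_j/\rho^2$. Let $\tilde\theta_j$ maximize the likelihood of the pilot sample of item $j$ over $\|\theta\|\le S$.
2. For $t=1,\dots,n$, observe $X_t$ and act as follows.
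   - If $X_t\in\mathcal X$, the round is *regular*. Display
   $$a_t\in\arg\max_a\ \big\{f_t(X_t,a)+\bar c\,\gamma\,\omega_t^2\,w_t(X_t,a)\big\}.\tag{2}$$
   - If $X_t$ is not covered by the current $G_j$, the round is *forced*. Choose a violating pair $(j,k)$, show $j$ at position $k$, and add that observation to its pilot sample.
   - Otherwise, display any list.

### 3.1 Constructing Estimates and Scores

Let $\mathcal T_{t,j}$ be the set of regular rounds $s<t$ of the current epoch in which $j$ was shown. Write $z_{s,j}$ and $Y_{s,j}$ for its feature and response. With $v_j(z)=A''(\tilde\theta_j^\top z)$, define for $t\le n+1$

$$V_{t,j}=U_j+\sum_{s\in\mathcal T_{t,j}}\omega_s v_j(z_{s,j})z_{s,j}z_{s,j}^\top,\qquad w_{t,j}(z)=v_j(z)\|z\|^2_{V_{t,j}^{-1}},$$

$$w_t(x,a)=\sum_{k=1}^K w_{t,a(k)}(z(x,k)),\qquad \ell_{t,j}=\sum_{s\in\mathcal T_{t,j}}\omega_s^2w_{s,j}(z_{s,j}).$$

For $x\in\mathcal X$, we have $\|z(x,k)\|_{V_{t,j}^{-1}}\le\|z(x,k)\|_{U_j^{-1}}\le\varepsilon$.

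Let $\bar\theta_{t,j}$ minimize the convex loss

$$\mathcal L_{t,j}(\theta)=\sum_{s\in\mathcal T_{t,j}}\omega_s\big[A(\theta^\top z_{s,j})-Y_{s,j}\theta^\top z_{s,j}\big]$$

subject to $\|\theta-\tilde\theta_j\|_{U_j}\le1$. Our estimates are

$$\hat\theta_{t,j}=\bar\theta_{t,j}-V_{t,j}^{-1}\nabla\mathcal L_{t,j}(\bar\theta_{t,j}),\qquad \hat\mu_{t,j}(x,k)=A'(\hat\theta_{t,j}^\top z(x,k)).$$

The score is $f_t(x,a)=F_a\big((q_{t,a(k)}(x,k))_{k\le K}\big)$, with one of two choices of $q$.

**Frozen scores, used if $\log(eN/K)\le p$.** Let $q_{t,j}$ be the final estimate $\hat\mu$ of the preceding epoch, or zero in the first epoch.

**Optimistic scores, used if $\log(eN/K)>p$.** With $z=z(x,k)$, let

$$q_{t,j}(x,k)=1\wedge\min_{1\le s\le t}\Big\{\hat\mu_{s,j}(x,k)+110\sigma\sqrt{(1+\ell_{s,j}+\Gamma/\omega_s)\,w_{s,j}(z)}+\gamma\omega_s^2w_{s,j}(z)\Big\}.$$

In both cases, $f_t$ is nonincreasing in $t$ within an epoch.

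### 3.2 Ranking via Maximum Weighted Bipartite Matching

If $F_a(u)=\sum_k g_{a(k),k}(u_k)$, then (2) is a maximum weight matching of positions to items, as in Wang et al. (2024). Edge $(j,k)$ has weight

$$g_{j,k}(q_{t,j}(X_t,k))+\bar c\gamma\omega_t^2w_{t,j}(z(X_t,k)).$$

Suppose next that $F=H(\sum_k g_k)$, where $H$ and the $g_k$ are nondecreasing with Lipschitz constants $c_H$ and $c_g$. Running TCR on the inner sum again needs one matching per round, and gives the bound below with $\bar c=c_Hc_g$. For general $F_a$, we assume that (2) is solved exactly and make no claim about running time.

## 4 Main Result on Cumulative Regret

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, for every $T\ge1$ and $\delta\in(0,1/2]$, TCR satisfies

$$R_T\le C\bar c\,\sigma\sqrt{dNKT\Big(\min\Big\{d,\log\frac{eN}K\Big\}+\log\frac1\delta\Big)}+C\bar c\,\frac{NKd^3L^3}{\kappa^2}$$

with probability at least $1-\delta$. The same bound holds for $\mathbb E R_T$.

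The first term cannot be improved for constant $\delta$, even with well-conditioned contexts. Let $\sigma_0^2=A''(0)$ and $K'=\min\{K,\lfloor N/2\rfloor\}$. Consider the reward $F_a(u)=\sum_{k\le K'}u_k$, which is the ordinary additive reward when $K\le N/2$.

**Theorem 4.2.** Fix any $\nu$ and use this reward. Let $d\ge1$, $N\ge2$, $1\le K\le N$ and $T\ge d^6N/(K\sigma_0^2)$. For every algorithm, there is an instance with $\|\theta_j\|\le1$, response variances at most $2\sigma_0^2$, and $\mathbb E[X_tX_t^\top]\succeq I/(8d)$, on which

$$\mathbb E R_T\ge c\,\sigma_0\sqrt{dNKT\min\{d,\log(eN/K)\}}.$$

Taking $\delta=1/2$, $S=1$ and $\kappa=\sigma_0^2/e$ in Theorem 4.1 gives the exact order.

**Corollary 4.3.** For this reward, consider all instances with $\|\theta_j\|\le1$ and variances at most $\sigma^2=2\sigma_0^2$. If $T\ge3$ and $T/\log^6T\ge NKd^6\sigma_0^{-10}$, the minimax expected regret is $\Theta\big(\sigma\sqrt{dNKT\min\{d,\log(eN/K)\}}\big)$.

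We do not claim that the second term of Theorem 4.1 is sharp. It can exceed the initialization cost stated by Wang et al. (2024), so the improvement concerns the leading term and the assumptions. We report no experiments.

### 4.1 Proof sketch of Theorem 4.1

The proof has three steps: (i) the pilot localizes every parameter at small cost; (ii) the estimates then behave like weighted least squares; (iii) the total bonus satisfies a self-bounding inequality. Full proofs are in Appendix A.

For the analysis, we let the last epoch run to completion. This only increases regret. There are then at most $2T$ rounds and at most $\min\{T,L\}$ epochs. Call the pilot of an epoch *valid* if $\|\tilde\theta_j-\theta_j\|_{U_j}\le1$ for all $j$.

**Lemma 4.4.** With probability at least $1-Ne^{-L}$, all pilots are valid. There are at most $T_0=512Np^3L^3/\kappa^2$ forced rounds.

For step (ii), fix an epoch. Let $\mathcal G$ be generated by the earlier epochs and the entire context sequence. With the convention $0/0=0$, put

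$$\xi_{t,j}=\sum_{s\in\mathcal T_{t,j}}\omega_s\big(Y_{s,j}-A'(\theta_j^\top z_{s,j})\big)z_{s,j},\qquad \chi_{t,j}(x)=\max_k\frac{|z(x,k)^\top V_{t,j}^{-1}\xi_{t,j}|}{\|z(x,k)\|_{V_{t,j}^{-1}}}.$$

**Proposition 4.5.** Suppose that the pilot is valid.

(a) For each $j$, there is a variable $\zeta_j\ge0$ with $\mathbb P(\zeta_j\ge y\mid\mathcal G)\le e^{-y}$ and the following property. If $\zeta_j\le L$, then for all $t\le n+1$, $x\in\mathcal X$ and $k\in[K]$,

$$|\hat\mu_{t,j}(x,k)-\mu_j(x,k)|\le11\sigma\,(7+\chi_{t,j}(x))\sqrt{w_{t,j}(z(x,k))},\tag{3}$$

$$\chi_{t,j}(x)^2\le3\ell_{t,j}+50\zeta_j\le\varepsilon^{-2}.\tag{4}$$

(b) With frozen scores, $\mathbb P(\chi_{n+1,j}(x)^2>y\mid\mathcal G)\le4e^{-y/10}$ for each $x$ and $0\le y\le\varepsilon^{-2}$.

For step (iii), write $\ell_j=\ell_{n+1,j}$ and

$$\Lambda=\Big(N\sum_j\ell_j^2\Big)^{1/2},\qquad Q=\frac1n\sum_{s\text{ regular}}\ \sum_{t\le s}\omega_t^2\,w_t(X_s,a_s).$$

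**Lemma 4.6.** On every sample path, $\sum_j\ell_j\le\Lambda\le10Np+2\sqrt{NpQ}$.

The quantity $Q$ measures later lists with earlier widths. Since $X_s$ and $X_t$ have the same law, rule (2) bounds these earlier widths, on average, by the bonuses actually paid. This gives $Q\lesssim\Lambda+Np$ up to error terms. Lemma 4.6 then yields $\Lambda\lesssim Np$, in place of the usual $Np\log T$.

## Appendix A. Omitted Technical Proofs

### A.1 Proof of Theorem 4.1

Rescale the reward so that $\bar c=1$. In an epoch of length $n$, let

$$B=\gamma Np=\sigma^2nK\Gamma/\gamma=\sigma\sqrt{pNK\Gamma n}.$$

We add a subscript $m$ when the epoch matters. Define

$$I_t(x)=\max_a\{f_t(x,a)+\gamma\omega_t^2w_t(x,a)\}.$$

Let $f^\circ(x)=\max_a f_1(x,a)$ for frozen scores, and $f^\circ=r^*$ for optimistic scores. Put

$$h_t(x)=\mathbf 1\{x\in\mathcal X\}\,(I_t(x)-f^\circ(x))_+,\qquad \bar h_t=\frac1n\sum_{s\le t}h_s .$$

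Both functions are determined before $X_t$ is drawn. They are bounded by $b=K+\gamma K\varepsilon^2$, and $bL\le KL+B$.

Let $\Delta(x,a)=r^*(x)-r(x,a)$. Let $\hat r_m$ be the reward computed from the final estimates of epoch $m$, using zero estimates for $m=-1$. Define

$$e_m(x)=\max_a\big\{|\hat r_m(x,a)-r(x,a)|-\tfrac12\Delta(x,a)\big\}\in[0,K].$$

**The good event.** Let $\mathcal E$ be the event that, in every epoch, the pilot is valid, all $\zeta_j\le L$, and both inequalities of Lemma C.1 hold for these five sequences of functions:

$$h_t,\qquad \bar h_t,\qquad e_{m-1},\qquad \mathbf 1\{x\notin\mathcal X\},\qquad \mathbf 1\{x\text{ is not covered at round }t\}.$$

Then $\mathbb P(\mathcal E^c)\le(N+T(N+10))e^{-L}\le\delta/(2T)$. All pathwise inequalities below are on $\mathcal E$.

**Rounds that are not regular.** The covered set only grows. If epoch $m$ has $u_m$ forced rounds, Lemma C.1 therefore gives $n_mP(\mathcal X_{m+1}^c)\le2u_m+2L$. By Lemma 4.4,

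$$\sum_m n_mP(\mathcal X_m^c)\le1+4T_0+4L^2\le CT_0.\tag{5}$$

By Lemma C.1 again, at most $CT_0$ rounds are not regular. They cost at most $CKT_0$ in total.

**The self-bounding inequality.** For a regular round $s$, put

$$b_s=\gamma\omega_s^2w_s(X_s,a_s),\qquad D_s=(f^\circ(X_s)-I_s(X_s))_+ .$$

Let $O_s=0$ for frozen scores, and $O_s=(f_s(X_s,a_s)-r(X_s,a_s))_+$ for optimistic scores. In other rounds, set all three quantities to zero. Then $\sum_s b_s=\gamma\sum_j\ell_j\le\gamma\Lambda$ and $h_s(X_s)\le O_s+b_s$. Lemma C.1 gives

$$\sum_tPh_t\le2\sum_sO_s+2\gamma\Lambda+2(KL+B).\tag{6}$$

For regular $s$ and $t\le s$, we have $f_t\ge f_s$, so

$$\gamma\omega_t^2w_t(X_s,a_s)\le I_t(X_s)-f_s(X_s,a_s)=I_t(X_s)-I_s(X_s)+b_s\le h_t(X_s)+D_s+b_s .$$

Summing shows that $\gamma Q\le\sum_s\bar h_s(X_s)+\sum_sD_s+\gamma\Lambda$. Lemma C.1 also gives $\sum_s\bar h_s(X_s)\le2\sum_tPh_t+bL$. Together with (6) and Lemma 4.6, this yields

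$$\gamma Q\le5\gamma\Lambda+\sum_s(4O_s+D_s)+5(KL+B),\qquad \gamma\Lambda\le10B+2\sqrt{B\,\gamma Q}.\tag{7}$$

**Case 1: frozen scores.** Here $D_s=O_s=0$. Solving (7) and substituting in (6) gives

$$\gamma\Lambda+\sum_tPh_t\le C(B+KL).\tag{8}$$

In epoch $m$, the score is $\hat r_{m-1}$. Let $\hat\Delta(x,a)=f^\circ(x)-\hat r_{m-1}(x,a)$. The definition of $e_{m-1}$ gives $|f^\circ-r^*|\le e_{m-1}$, and hence

$$\hat\Delta\le\tfrac32\Delta+2e_{m-1},\qquad \Delta\le2\hat\Delta+4e_{m-1}.\tag{9}$$

Fix $x\in\mathcal X_m$ and a list $a$. We have $\gamma\omega_t^2w_t(x,a)\le h_t(x)+\hat\Delta(x,a)$. Average over $t$, using $w_{n+1}\le w_t$ and $\frac1n\sum_t\omega_t^2\ge\frac12$. This gives

$$\tfrac\gamma2w_{n+1}(x,a)\le\bar h_n(x)+\hat\Delta(x,a).\tag{10}$$

Write $\chi_j=\chi_{n+1,j}(x)$. By (3) and the AM–GM inequality,

$$|\hat r_m(x,a)-r(x,a)|\le\frac\gamma{16}w_{n+1}(x,a)+\frac{C\sigma^2}\gamma\Big(K\Gamma+\sum_{j=1}^N(\chi_j^2-10\Gamma)_+\Big).\tag{11}$$

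By (9) and (10), the first term on the right is at most $\frac18\bar h_n+\frac3{16}\Delta+\frac14e_{m-1}$. To handle the second, define

$$Z_m=\frac1K\sum_j\int\big(\min\{\chi_{n+1,j}(x)^2,\varepsilon^{-2}\}-10\Gamma\big)_+\,P(dx).$$

The truncation has no effect on $\mathcal X_m$, by (4). Since $\Gamma=\log(eN/(K\delta))$, Proposition 4.5(b) gives $\mathbb E[Z_m\mathbf 1_{\mathcal E}]\le40Ne^{-\Gamma}/K\le40\delta$.

Subtract $\Delta/2$ in (11), maximize over $a$, and integrate over $x$. Using (8), and setting $n_{-1}=1/2$, we obtain

$$n_mPe_m\le\tfrac12n_{m-1}Pe_{m-1}+CB_m(1+Z_m)+CKL+Kn_mP(\mathcal X_m^c).$$

Summing over $m$ and using (5) gives

$$\sum_m n_mPe_m\le C\sum_mB_m(1+Z_m)+CKT_0 .$$

In a regular round, (2) implies $\hat\Delta(X_t,a_t)\le b_t$. By (9) and Lemma C.1, the regular rounds of epoch $m$ cost at most $2\gamma\Lambda+8n_mPe_{m-1}+4KL$. Therefore

$$R_T\le C\sum_mB_m(1+Z_m)+CKT_0,\qquad\text{where }\ \mathbb E[Z_m\mathbf 1_{\mathcal E}]\le C\delta.\tag{12}$$

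**Case 2: optimistic scores.** Now $\Gamma=p+\log(1/\delta)$. Put $W_j=(\zeta_j/\Gamma)^3\mathbf 1\{\zeta_j>\Gamma\}$. On a valid pilot, the exponential tail of $\zeta_j$ gives $\mathbb E[W_j\mid\mathcal G]\le16e^{-\Gamma}\le16\delta$. Let $a_s^*$ be optimal for $X_s$, and define

$$\bar W=\frac1N\sum_jW_j,\qquad W^*=\frac1{nK}\sum_{s,k}W_{a_s^*(k)},\qquad Z_m=\bar W+W^*.$$

The lists $a_s^*$ are $\mathcal G$-measurable, so $\mathbb E[Z_m\mathbf 1_{\mathcal E}]\le32\delta$.

We suppress the argument $(x,k)$, where $x\in\mathcal X$. By (3) and (4),

$$|\hat\mu_{s,j}-\mu_j|\le110\sigma\sqrt{(1+\ell_{s,j}+\zeta_j)w_{s,j}}.\tag{13}$$

It follows that

$$(\mu_j-q_{t,j})_+\le\max_s\Big(110\sigma\sqrt{(\zeta_j-\Gamma/\omega_s)_+w_{s,j}}-\gamma\omega_s^2w_{s,j}\Big)_+\le\max_s\frac{C\sigma^2(\zeta_j-\Gamma/\omega_s)_+}{\gamma\omega_s^2}.$$

A nonzero term requires $1\le1/\omega_s<\zeta_j/\Gamma$, so the last expression is at most $C\sigma^2\Gamma W_j/\gamma$. Since $I_s(X_s)\ge f_s(X_s,a_s^*)$, Assumption 2.2 gives

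$$\sum_sD_s\le CBW^*.\tag{14}$$

In the other direction, (13) gives

$$q_{t,j}-\mu_j\le C\sigma\,\omega_t^{-3/2}\sqrt{(\ell_j+\Gamma+\zeta_j)\,\omega_t^2w_{t,j}}+\gamma\omega_t^2w_{t,j}.$$

Sum over regular rounds and displayed items. By Cauchy–Schwarz and $\sum_t\omega_t^{-3}\le4n$,

$$\sum_sO_s\le\gamma\Lambda+C\Big(\sigma^2nK\sum_j(\ell_j+\Gamma+\zeta_j)\ell_j\Big)^{1/2}.$$

Since $\zeta_j\le\Gamma(1+\sqrt{W_j})$, the sum over $j$ is at most $\Lambda^2/N+\Gamma\Lambda(2+\sqrt{\bar W})$. Also, $\sigma^2nK=\gamma B/\Gamma\le\gamma^2N$ because $\Gamma\ge p$. Hence

$$\sum_sO_s\le C\gamma\Lambda+CB(1+\bar W).\tag{15}$$

Substituting (14) and (15) in (7) and solving gives $\gamma\Lambda\le CB(1+Z_m)+CKL$. The regret of a regular round $s$ is at most $D_s+O_s+b_s$. Thus (12) holds in this case too.

**Conclusion.** By Markov's inequality, $\mathbf 1_{\mathcal E}\sum_mB_mZ_m\le C\sum_mB_m$ with probability at least $1-\delta/2$. Moreover, $\sum_mB_m\le C\sigma\sqrt{pNK\Gamma T}$ and $p\le2d$. This proves the high-probability bound. For the expectation, take expectations in (12) and note that $\mathcal E^c$ contributes at most $KT\,\mathbb P(\mathcal E^c)\le K$. ∎

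### A.2 Proof of Lemma 4.4

We always have $\det(S^2G_j)\le(1+2TS^2)^p\le e^{pL}$. Let $\xi=\sum(Y-A'(\theta_j^\top z))z$, summed over the pilot sample of item $j$. Centered responses are $\frac12$-sub-Gaussian. By Lemma C.2, with probability at least $1-e^{-L}$, we have $\|\xi\|^2_{G_j^{-1}}\le pL$ at all times.

Put $e=\tilde\theta_j-\theta_j$. First-order optimality on the ball gives $\kappa\sum(z^\top e)^2\le\xi^\top e$. Since $\|e\|\le2S$,

$$\|e\|_{G_j}^2\le4+\kappa^{-1}\sqrt{pL}\,\|e\|_{G_j}.$$

Thus $\|e\|_{G_j}\le2+\sqrt{pL}/\kappa\le\rho$. A union bound over $j$ proves validity.

A forced round for item $j$ multiplies $\det G_j$ by more than $1+\varepsilon^2/\rho^2$. Each item therefore has at most $2pL\rho^2/\varepsilon^2=512p^3L^3/\kappa^2$ forced rounds. ∎

### A.3 Proof of Proposition 4.5

Condition on $\mathcal G$ and drop the index $j$. Future contexts are independent of the past, so this conditioning does not change the conditional law of a response. Validity and (1) give

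$$A''(\theta^\top z)\le2v(z)\qquad\text{for }z=z(x,k),\ x\in\mathcal X.\tag{16}$$

**Proof of (4).** Let $J_t=\|\xi_t\|^2_{V_t^{-1}}$. Let $\tau$ be the first $t$ with $J_t>\varepsilon^{-2}$, or $n+1$ if there is none.

Consider a regular round $t<\tau$ that displays the item, with feature $z$ and centered response $\eta$. Write $\omega=\omega_t$, $v=v(z)$, $g=\|z\|^2_{V_t^{-1}}$ and $y=z^\top V_t^{-1}\xi_t$. Then $g,|y|,|\eta|\le1$. The Sherman–Morrison formula gives

$$\Psi:=J_{t+1}-J_t=\frac{-\omega vy^2+2\omega y\eta+\omega^2g\eta^2}{1+\omega vg}.$$

Hence $|\Psi|\le4$. Conditionally on the past, (16) gives

$$\mathbb E\Psi\le-\tfrac12\omega vy^2+2\omega^2vg,\qquad \mathbb E\Psi^2\le25\omega vy^2+6\omega^2vg .$$

Using $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{\Psi/50}\le e^{3\omega^2vg/50}$. Since $\omega^2vg=\ell_{t+1}-\ell_t$, the process $e^{(J_t-3\ell_t)/50}$ stopped at $\tau$ is a supermartingale starting at $1$. By Ville's inequality,

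$$\zeta=\max_{t\le\tau}\,(J_t-3\ell_t)/50$$

satisfies $\mathbb P(\zeta\ge y\mid\mathcal G)\le e^{-y}$ for all $y\ge0$.

Because $u\le2\log(1+u)$ on $[0,1]$, we have $\ell_t\le2\log\det(U^{-1}V_t)\le2p\log(1+n)\le2pL$. If $\zeta\le L$, then $J_t\le3\ell_t+50\zeta\le56pL<\varepsilon^{-2}$ for all $t\le\tau$. This forces $\tau=n+1$. Since $\chi_t^2\le J_t$, inequality (4) follows.

**Proof of (3).** Drop $t$ as well, and put $e=\bar\theta-\theta$. Then $\|e\|_U\le2$. By the mean value theorem and (1),

$$\nabla\mathcal L(\bar\theta)=\sum_s\omega_s\tilde v_sz_sz_s^\top e-\xi,\qquad e^{-\varepsilon}\le\tilde v_s/v(z_s)\le e^{\varepsilon}.$$

The true parameter is feasible, so $\nabla\mathcal L(\bar\theta)^\top e\le0$. This gives $\|e\|_V^2\le4+2\xi^\top e$, and hence $\|e\|_V\le2+2\sqrt J$. Next,

$$V(\hat\theta-\theta)-\xi=Ue+\sum_s\omega_s(v(z_s)-\tilde v_s)z_sz_s^\top e .$$

The matrix in the last term lies between $-2\varepsilon V$ and $2\varepsilon V$. Therefore

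$$\|\hat\theta-\theta-V^{-1}\xi\|_V\le2+4\varepsilon(1+\sqrt J)\le7 .$$

For $z=z(x,k)$ with $x\in\mathcal X$, it follows that

$$|z^\top(\hat\theta-\theta)|\le(7+\chi(x))\|z\|_{V^{-1}}\le2 .$$

By (1), (16) and Assumption 2.1, the slope of $A'$ between $z^\top\theta$ and $z^\top\hat\theta$ is at most $\exp(2)\,\sigma\sqrt{2v(z)}\le11\sigma\sqrt{v(z)}$. This proves (3).

**Proof of (b).** With frozen scores, no choice in the epoch depends on that epoch's responses. Thus $V=V_{n+1}$ and all $z_s$ are $\mathcal G$-measurable.

For a $\mathcal G$-measurable unit vector $u$, the variable $u^\top V^{-1/2}\xi_{n+1}$ is a sum of martingale differences bounded by $\varepsilon$. By (16), their total conditional variance is at most $2$. Lemma C.3 gives

$$\mathbb P\big(|u^\top V^{-1/2}\xi_{n+1}|>y\mid\mathcal G\big)\le2e^{-y^2/5}\qquad(0\le y\le1/\varepsilon).$$

The vectors $V^{-1/2}z(x,k)$, $k\in[K]$, span a space of dimension at most two. So $\chi_{n+1}(x)^2$ is at most the sum of two such squared projections. A union bound finishes the proof. ∎

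### A.4 Proof of Lemma 4.6

The first inequality is Cauchy–Schwarz. For the second, put $\pi_t=\omega_t-\omega_{t-1}$, with $\omega_0=0$. Then

$$\sum_t\pi_t=1,\qquad \pi_t\omega_t^3\le\omega_t^4-\omega_{t-1}^4=\frac1n,\qquad \sum_t\pi_t\log\frac1{\omega_t}\le\int_0^1\log\frac1u\,du=1 .$$

Define

$$Q_{t,j}=\omega_t^2\sum_{s\in\mathcal T_{n+1,j},\ s\ge t}w_{t,j}(z_{s,j}),\qquad Q_j=\frac1n\sum_tQ_{t,j},$$

so that $Q=\sum_jQ_j$. Apply $u\le2\log(1+u)$, summation by parts, and the AM–GM inequality for eigenvalues, in that order:

$$\ell_j\le2\sum_s\omega_s\log\frac{\det V_{s+1,j}}{\det V_{s,j}}=2\sum_t\pi_t\log\frac{\det V_{n+1,j}}{\det V_{t,j}}\le2p\sum_t\pi_t\log\Big(1+\frac{Q_{t,j}}{p\,\omega_t^2}\Big).$$

For $0<\omega\le1$ and $y\ge0$, we have $1+y\omega^{-2}\le\omega^{-5}(1+\omega^3y)$. Jensen's inequality now gives

$$\ell_j\le10p+2p\log(1+Q_j/p)\le10p+2\sqrt{pQ_j}.$$

Take Euclidean norms over $j$ and multiply by $\sqrt N$. ∎

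## Appendix B. Technical Proofs for the Lower Bound

Notation introduced in this appendix is local. In the construction, each context has about $K$ unusually good items. They are hidden among decoys that cannot be recognized within an item's average share of the observations.

### B.1 Proof of Theorem 4.2

**Construction.** Note that $K/3\le K'\le N/2$. Let $\eta=10^{-6}$, let $C_0$ be a sufficiently large absolute constant, and put

$$d_*=\min\{d,\lfloor20\log(N/(2K'))\rfloor\}.$$

In the *large case* $d_*\ge C_0$, set $d_0=d_*$ and $M=\lfloor e^{d_0/20}\rfloor$. Otherwise, in the *small case*, set $d_0=M=1$. Since $\min\{d,\log(eN/K)\}\le d_*+3$, both cases satisfy

$$d_0\ge c\min\{d,\log(eN/K)\},\qquad \phi:=MK'/N\le1/2 .$$

Choose $d_1=\lfloor d/d_0\rfloor$ disjoint blocks of $d_0$ coordinates. Put

$$n=\Big\lceil\frac{1000KT}{Nd_1}\Big\rceil,\qquad \lambda=\frac{\eta d_0}{2\sigma_0\sqrt n},\qquad \bar T=\frac T{2d_1M}.$$

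The assumption on $T$ implies $Nd_1n\le2000KT$, $\lambda\le\eta/d^2$ and $\bar T\ge1$.

We use unit vectors in $\mathbb R^{d_0}$ supplied by Lemma B.1: *targets* $v_1,\dots,v_M$ and *decoys* $v_1',\dots,v_M'$. Independently for each item $j$ and block $b$, let $u_{j,b}$ be a uniform target with probability $\phi$, and a uniform decoy otherwise. Block $b$ of $\beta_j$ is $2\lambda u_{j,b}$. All other coordinates of $\theta_j$, including $\alpha_j$, are zero. Responses are conditionally independent.

Each round is *scored* with probability $1/2$. In a scored round, a pair $(b,i)$ is uniform on $[d_1]\times[M]$, and $X_t$ equals $v_i/2$ on block $b$ and zero elsewhere. Otherwise, $X_t$ is half of a uniformly chosen coordinate vector. The required bounds on norms, variances and context covariance all hold.

**Indistinguishability.** A *pull* of $(j,b)$ is a round in which $j$ is shown and $X_t$ is supported in block $b$. Call the pair *heavy* if it has more than $n$ pulls.

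Fix $(j,b)$. Stop the interaction once the list is chosen at pull $n+1$, before its responses are seen, or at the end of the horizon. The resulting *transcript* includes the labels of the rounds. Let $P_\vartheta$ be its law when block $b$ of $\beta_j$ equals $2\vartheta$ and all other blocks follow the prior. Let $P_+$ and $P_-$ be the averages of $P_{\lambda v}$ over targets and over decoys.

**Lemma B.1.** The $2M$ vectors can be chosen with pairwise inner products at most $1/2$ so that the following hold for every algorithm and every $(j,b)$.

(a) The total variation distance between $P_+$ and $P_-$ is at most $\eta$.

(b) In the large case, any nonnegative functions $W_1,\dots,W_M$ of the transcript with $\sum_iW_i\le n$ satisfy $\frac1M\sum_i\mathbb E_{\lambda v_i}W_i\le\eta n$.

**From hits to regret.** In a scored round with pair $(b,i)$, item $j$ *matches* if $u_{j,b}=v_i$. A *hit* is a matching item in one of the first $K'$ positions. By (1), the mean of a matching item exceeds that of every nonmatching item by at least

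$$A'(\lambda)-A'(\lambda/2)\ge\sigma_0^2\lambda/4 .$$

If $H$ items match, exchanging items shows that the round's regret is at least $\frac14\sigma_0^2\lambda\,(\min\{K',H\}-\text{hits})$.

Under the prior, $H\sim\mathrm{Bin}(N,K'/N)$. The inequality $\min\{K',H\}\ge K'(1-(1-1/K')^H)$ gives $\mathbb E\min\{K',H\}\ge(1-1/e)K'$. Averaging over the prior, we obtain

$$\mathbb ER_T\ge\tfrac14\sigma_0^2\lambda\,\big(0.31K'T-\mathbb E[\text{total hits}]\big).\tag{17}$$

**Early hits.** Call a hit early if it occurs within the first $n$ pulls of its pair. For a fixed $(j,b)$, let $W_i$ count those of the first $n$ pulls that are scored with pair $(b,i)$ and place $j$ in the first $K'$ positions. The expected number of early hits of $(j,b)$ is $\frac\phi M\sum_i\mathbb E_{\lambda v_i}W_i$.

In the large case, Lemma B.1(b) bounds this by $\phi\eta n$. In the small case, Lemma B.1(a) bounds it by $\phi(\mathbb EW_1+\eta n)$, and the prior expectations $\mathbb EW_1$ sum over all pairs to at most $K'T/2$. In either case, the expected total is at most

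$$K'T/4+\eta Nd_1n/2\le0.253K'T .$$

**Late hits.** There are at most $KT$ pulls, so at most a fraction $0.001$ of the pairs are heavy. By Lemma B.1(a), the average of $P_+(\text{heavy})$ over pairs is at most $0.001+\eta$.

Given $u_{j,b}=v_i$, the number of scored rounds with pair $(b,i)$ is binomial with mean $\bar T\ge1$. Its second moment is therefore at most $2\bar T^2$. By Cauchy–Schwarz, the expected number of late hits of $(j,b)$ is at most $\phi\bar T\sqrt{2P_+(\text{heavy})}$. Since $Nd_1\phi\bar T=K'T/2$, Jensen's inequality bounds the expected total by $0.023K'T$.

Substituting both bounds in (17), and using $d_0d_1\ge d/2$, gives

$$\mathbb ER_T\ge c\,\sigma_0^2\lambda KT\ge c\,\sigma_0d_0\sqrt{d_1NKT}\ge c\,\sigma_0\sqrt{d_0\,dNKT}.$$

Some instance in the support of the prior has at least this expected regret. ∎

### B.2 Proof of Lemma B.1

At an observed pull $s$, let $x_s$ be twice the restriction of the context to block $b$. This is a unit vector. Let $Y_s$ be the response to item $j$. There are at most $n$ observed pulls, and

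$$\mathcal R(\vartheta):=\frac{dP_\vartheta}{dP_0}=\exp\sum_s\big[Y_s\,\vartheta^\top x_s-A(\vartheta^\top x_s)\big].$$

All natural parameters below have absolute value at most $20\lambda\le1/2$. On this range, $|A'''|\le A''\le2\sigma_0^2$.

**Small case.** Take $v_1=1$ and $v_1'=-1$. The chain rule gives $\mathrm{KL}(P_\lambda\|P_{-\lambda})\le4n\sigma_0^2\lambda^2=\eta^2$. Pinsker's inequality proves (a).

**Large case: choice of vectors.** Two independent uniform elements of $\{\pm d_0^{-1/2}\}^{d_0}$ have inner product above $1/2$ with probability at most $e^{-d_0/8}$. Since $2M^2e^{-d_0/8}<1$, there are $2M$ such vectors with all pairwise inner products at most $1/2$.

Pair these vectors. Independently within each pair, let a fair coin decide which is the target and which is the decoy. For a fixed subset, Hoeffding's inequality shows that its targets outnumber its decoys by more than $\tau M$ with probability at most $e^{-M\tau^2/2}$.

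By Lemma C.4, quadratic inequalities cut out at most $(2M+1)^{(d_0+1)^2}$ subsets. We can therefore fix an assignment for which every such subset has excess at most $\tau M$, where

$$\tau\le Cd_0^{3/2}e^{-d_0/40}.$$

Integrating over level sets, every function $g$ whose logarithm is a polynomial of degree at most two satisfies

$$\frac1M\sum_ig(v_i)\le\frac1M\sum_ig(v_i')+\tau\max_vg(v),\tag{18}$$

where the maximum is over the $2M$ vectors.

**Proof of (b).** Let $\Pi$ be uniform on $\{\pm20\lambda/\sqrt{d_0}\}^{d_0}$, and put $\bar{\mathcal R}=\int\mathcal R\,d\Pi$. This is a probability density with respect to $P_0$.

For one of our vectors $v$, let $\Pi_v$ be the product measure on the same cube with mean $\lambda v$. Each coordinate has $\chi^2$-divergence $1/400$ from the uniform law, so $\mathrm{KL}(\Pi_v\|\Pi)\le d_0/400$. The covariance of $\Pi_v$ is at most $(400\lambda^2/d_0)I$. Jensen's inequality and a second-order expansion of $A$ give

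$$\log\bar{\mathcal R}\ge\int\log\mathcal R\,d\Pi_v-\frac{d_0}{400}\ge\log\mathcal R(\lambda v)-\frac{400n\sigma_0^2\lambda^2}{d_0}-\frac{d_0}{400}.$$

Since $n\sigma_0^2\lambda^2=\eta^2d_0^2/4$, every transcript satisfies

$$\mathcal R(\lambda v)\le e^{d_0/200}\,\bar{\mathcal R}.\tag{19}$$

Hence $\frac1M\sum_i\mathbb E_{\lambda v_i}W_i\le ne^{d_0/200}/M$. This is at most $\eta n$ when $C_0$ is large enough.

**Proof of (a).** Define $g(v)$ by replacing $A$ with its quadratic Taylor polynomial at zero in the formula for $\mathcal R(\lambda v)$. Then

$$|\log g(v)-\log\mathcal R(\lambda v)|\le n\sigma_0^2\lambda^3/3\le\eta^2 .$$

Inequality (18) holds for all quadratics simultaneously, so it applies on every transcript. Together with (19), it gives

$$\frac{dP_+}{dP_0}\le e^{2\eta^2}\Big(\frac{dP_-}{dP_0}+\tau e^{d_0/200}\,\bar{\mathcal R}\Big).$$

The total variation distance is therefore at most $e^{2\eta^2}-1+Cd_0^{3/2}e^{-d_0/50}$. This is at most $\eta$ when $C_0$ is large enough. ∎

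## Appendix C. Supporting Lemmas

**Lemma C.1.** Let $h_1,\dots,h_n$ be random functions with values in $[0,b]$, where $h_t$ is determined before $X_t$ is drawn. Each of the following holds with probability at least $1-e^{-L}$:

$$\sum_th_t(X_t)\le2\sum_tPh_t+bL,\qquad \sum_tPh_t\le2\sum_th_t(X_t)+2bL .$$

*Proof.* On $[0,1]$, we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Iterated conditioning shows that $\exp\big(\sum_t(h_t(X_t)-2Ph_t)/b\big)$ and $\exp\big(\sum_t(\tfrac12Ph_t-h_t(X_t))/b\big)$ have expectation at most one. Apply Markov's inequality. ∎

**Lemma C.2** (Abbasi-Yadkori et al., 2011, Theorem 1)**.** Let $z_s$ be predictable, and let $\eta_s$ be adapted, conditionally centered and conditionally $R$-sub-Gaussian. Let $G_t=G_0+\sum_{s\le t}z_sz_s^\top$ for a fixed $G_0\succ0$. With probability at least $1-e^{-L}$, for all $t$,

$$\Big\|\sum_{s\le t}\eta_sz_s\Big\|^2_{G_t^{-1}}\le R^2\big(2L+\log\det(G_0^{-1}G_t)\big).$$

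**Lemma C.3** (Freedman, 1975)**.** Let $Z$ be a sum of martingale differences bounded in absolute value by $b$, with total conditional variance at most $v$. Then $\mathbb P(|Z|\ge y)\le2\exp\big(-y^2/(2v+2by/3)\big)$ for all $y\ge0$.

**Lemma C.4** (Dudley's VC bound and the Sauer–Shelah lemma)**.** Let $g$ range over a $D$-dimensional vector space of real functions. The sets $\{g>0\}$ have VC dimension at most $D$, and so they cut out at most $(m+1)^D$ subsets of any $m$ points.
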